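\documentclass[11pt]{amsart}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[Approximate controllability for Neural PDEs]{A short proof of approximate controllability for Neural Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Supervised learning with deep convolutional networks can be modeled by partial differential equations whose coefficients are the controls. For a semilinear wave equation of this kind, Bensoussan, Tran and Wang proved that a bounded potential steers suitable initial data arbitrarily close to any target, in any prescribed time.

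In this work, we derive their theorem from Duhamel's formula and two difference quotients of the free evolution. The proof needs no saturating spaces, Dyson expansions or Lie brackets, and it does not invert the flow mode by mode. It applies to every finite-energy initial state whose displacement and velocity vanish together only on a null set.

A short additional argument recovers the version of the result with finitely many scalar controls. We also give a brief proof that optimal coefficients exist for the parabolic model.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A deep neural network transforms its input through a long sequence of similar layers, so depth can be regarded as time. Ruthotto and Haber~\cite{RH} observed that convolutional layers act like differential operators, and used this to design networks of parabolic and of hyperbolic type. Bensoussan, Tran and Wang~\cite{BTW} let the coefficients of these operators depend on space and time. Training then becomes a control problem for a partial differential equation (PDE).

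Two theorems are proved in~\cite{BTW}. One gives optimal coefficients for the parabolic model. The other, \cite[Theorem~4.3]{BTW}, occupies about half of that paper and is our main subject. It states that a semilinear wave equation for the Ornstein--Uhlenbeck operator is approximately controllable through its potential.

The proof in~\cite{BTW} adapts a scheme that Pozzoli~\cite{Poz} introduced on the torus: change the velocity, let the wave evolve freely, and change the velocity again. The velocity is controlled by two Dyson expansions and an induction over saturating spaces. The free evolution is inverted on each eigenfunction, which restricts the data to finitely many modes. The prescribed time is reached by running the whole scheme twice, with a pause at an equilibrium.

The closest later work is that of Beauchard, Perrin and Pozzoli~\cite{BPP}, again on the torus. They replace the Dyson expansions by a criterion for strong convergence. They replace the inversion by an instantaneous transfer $(u,v)\mapsto(u+v,v)$ of velocity into displacement. This transfer is a limit of free evolutions conjugated by dilations, and the dilations come in turn from a Lie bracket. Since the transfer is not defined on all of $H^1\times L^2$, \cite[Theorem~7]{BPP} requires an $H^1$ velocity whenever the initial displacement vanishes on a set of positive measure.

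In this work, we keep Pozzoli's three steps and show that none of these constructions is needed to carry them out (see Section~\ref{Sec:Hyper}). The argument rests on three observations.
\begin{itemize}
\item On the set where the displacement $u$ vanishes, a free evolution of length $s$ creates a displacement close to $sv$. A single impulse, amplified by $1/s$ on that set, therefore resets the velocity as soon as $|u|+|v|>0$ a.e.
\item A free evolution of length $s$ with velocity $(q-u)/s$ carries $u$ close to $q$. This velocity diverges as $s\to0$, but we reset it \emph{before} passing to the limit. It then never has to be computed, bounded or rescaled, and both the inversion and the dilations disappear.
\item The free evolution is a group. We may aim at the state that evolves freely into the target, so one run of the scheme suffices.
\end{itemize}
All limits are taken inside one closed set of reachable states, so no error estimates for concatenated controls are required.

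Several ingredients are borrowed. The impulse limit in Proposition~\ref{prop:moves}(b) appears in Ouzahra~\cite[Theorem~1]{Ouz} and in~\cite{Poz}, and the use of large static controls on short intervals goes back to Khapalov (see~\cite{Kha}). Passing to the closure of a reachable set is standard in geometric control~\cite{Jur}. The absorption of the nonlinearity into the potential is taken from~\cite{BTW}. We prove each of these steps where it is used.

\emph{Our aim is a complete and elementary proof of the controllability theorem of~\cite{BTW}, with the same conclusion and weaker hypotheses.}

Two complements are included, and the main proof depends on neither. Part of the length of~\cite{BPP,BTW,Poz} comes from using only $2d+1$ scalar controls for the linear equation. Subsection~\ref{Subsec:Finite} shows that our argument accommodates this restriction with one extra limit. Section~\ref{Sec:Para} obtains the parabolic theorem from the classical energy estimate.

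\section{From Neural Networks to Control Problems}

We briefly recall the two models of~\cite{BTW}. A residual network updates its features by $X_{j+1}=X_j+\Delta t\,\mathbf F(\Theta_j,X_j)$. Suppose that $X_j$ samples a function on a grid, and that $\mathbf F$ is the sum of a local stencil and a pointwise activation. The formal continuum limit is
\begin{equation}\label{Para}
\partial_t m-\nabla\cdot(\beta\nabla m)+\alpha\cdot\nabla m+\theta m=\sigma(\gamma m+\delta),\qquad m(\cdot,0)=m_0,
\end{equation}
on $Q=\R^d\times(0,T)$. The activation $\sigma$ and the bias $\delta$ are fixed. Learning consists in choosing $\alpha,\beta,\gamma,\theta$ so that $m(\cdot,T)$ is as close as possible to a target $m_T$.

A leapfrog network leads to the same equation with $\partial_t^2m$ in place of $\partial_tm$. With $\alpha=2x$, $\beta=I$, $\gamma=1$ and $\delta=0$, it reads
\begin{equation}\label{Hyper}
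\begin{cases}
\partial_t^2m-\Delta m+2x\cdot\nabla m+\theta(x,t)m=\sigma(m)\quad\text{on }Q,\\
m(\cdot,0)=m_0,\qquad \partial_tm(\cdot,0)=\tilde m_0.
\end{cases}
\end{equation}
Here the potential $\theta$ is the only control, and the target is a pair $(m_T,\tilde m_T)$.

\section{Optimal Coefficients for Parabolic Equations}\label{Sec:Para}

In this section, $\|\cdot\|$ is the norm of $L^2(\R^d)$, and a control is a quadruple $c=(\alpha,\beta,\gamma,\theta)$ of measurable coefficients on $Q$, with $\beta$ symmetric. Weak solutions of \eqref{Para} are taken in
\[
\mathcal W=L^2(0,T;H^1(\R^d))\cap H^1(0,T;H^{-1}(\R^d))\subset C([0,T];L^2(\R^d)).
\]

\begin{assumption}\label{asp:para}
The function $\sigma$ is Lipschitz, $\delta$ is measurable, and $\sigma(\delta)=0$. The set $\mathcal U$ of admissible controls is nonempty, and is bounded in $H^1(\mathcal B\times(0,T))$ for each ball $\mathcal B\subset\R^d$. Its elements satisfy, with fixed positive constants,
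\begin{equation}\label{bounds}
|\alpha|\le A,\qquad bI\le\beta\le BI,\qquad|\gamma|\le C,\qquad|\theta|\le D.
\end{equation}
\end{assumption}

\begin{thm}\label{thm:para}
Let Assumption~\ref{asp:para} hold and let $m_0,m_T\in L^2(\R^d)$. For each control $c$ satisfying \eqref{bounds}, equation \eqref{Para} has a unique weak solution $m_c$. Moreover, there is a control $c^*$, which is an a.e.\ limit of elements of $\mathcal U$, such that
\[
\|m_{c^*}(T)-m_T\|^2=\inf_{c\in\mathcal U}\|m_c(T)-m_T\|^2.
\]
\end{thm}

\begin{remark}
In \cite[Theorem~3.5]{BTW}, the controls are smoother and are bounded in $H^1$ with the weight $(1+|x|^2)^\lambda$, $\lambda>1$. Taken literally, that class is empty, since $\beta\ge bI$ is not square integrable on $Q$. A natural repair is to impose the weighted bound on $\beta-\beta_0$ for a fixed constant matrix $\beta_0$. Theorem~\ref{thm:para} covers the repaired class, and Fatou's lemma then gives $\alpha^*,\beta^*-\beta_0,\gamma^*,\theta^*\in L^2(Q)$. As in~\cite{BTW}, the control $c^*$ is not claimed to lie in $\mathcal U$. Our proof needs neither weighted estimates nor compactness of the states.
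\end{remark}

We use the following form of Lions' theorem \cite[Chapter~III, \S1]{Lions}. Let $\alpha,\beta$ satisfy \eqref{bounds}, and let $f\in L^2(Q)$ and $g\in L^2(Q;\R^d)$. Then
\begin{equation}\label{linearpara}
\partial_tz-\nabla\cdot(\beta\nabla z)+\alpha\cdot\nabla z=f+\nabla\cdot g
\end{equation}
has a unique solution $z\in\mathcal W$ for each initial value in $L^2(\R^d)$, and $\frac{d}{dt}\|z\|^2=2\langle\partial_tz,z\rangle$.

\begin{proof}[Proof of Theorem~\ref{thm:para}]
Testing \eqref{linearpara} with $z$ gives
\[
\tfrac12\tfrac{d}{dt}\|z\|^2+b\|\nabla z\|^2\le(A\|z\|+\|g\|)\|\nabla z\|+\|f\|\|z\|.
\]
If $z(0)=0$, the inequalities of Young and Gr\"onwall yield, with $K=K(A,b,T)$,
\begin{equation}\label{energy}
\|z(t)\|^2\le K\int_0^t\big(\|f\|^2+\|g\|^2\big)\,ds.
\end{equation}

The function $F_c(y)=\sigma(\gamma y+\delta)-\theta y$ vanishes at $y=0$ and is Lipschitz in $y$ with constant $L=C\operatorname{Lip}(\sigma)+D$. For $y\in C([0,T];L^2)$, let $\Psi y$ solve \eqref{linearpara} with $f=F_c(y)$, $g=0$ and initial value $m_0$. By \eqref{energy}, the iterate $\Psi^n$ has Lipschitz constant at most $((KL^2T)^n/n!)^{1/2}$. Hence $\Psi$ has a unique fixed point, which is $m_c$.

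Let $c^n$ be a minimizing sequence. By Rellich's theorem and a diagonal extraction, we may assume that $c^n\to c^*$ a.e., and $c^*$ satisfies \eqref{bounds}. Write $m_n=m_{c^n}$ and $m_*=m_{c^*}$. The difference $z_n=m_n-m_*$ starts from $0$ and solves \eqref{linearpara} with coefficients $\alpha^n,\beta^n$ and right-hand side $F_{c^n}(m_n)-F_{c^n}(m_*)+f_n+\nabla\cdot g_n$, where
\[
f_n=F_{c^n}(m_*)-F_{c^*}(m_*)-(\alpha^n-\alpha^*)\cdot\nabla m_*,\qquad g_n=(\beta^n-\beta^*)\nabla m_*.
\]
Both $f_n$ and $g_n$ tend to $0$ a.e.\ and are dominated by a fixed multiple of $|m_*|+|\nabla m_*|$. Thus they tend to $0$ in $L^2(Q)$. By \eqref{energy},
\[
\|z_n(t)\|^2\le 2KL^2\int_0^t\|z_n\|^2\,ds+2K\|f_n\|_{L^2(Q)}^2+K\|g_n\|_{L^2(Q)}^2.
\]
Gr\"onwall's inequality gives $m_n(T)\to m_*(T)$ in $L^2(\R^d)$, which proves the theorem.
\end{proof}

\section{Approximate Controllability for Hyperbolic Equations}\label{Sec:Hyper}

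Let $\omega(x)=e^{-|x|^2}$. In this section, $\|\cdot\|$ is the norm of $L^2_\omega=L^2(\R^d,\omega\,dx)$, and $H^1_\omega$ is the space of $u\in L^2_\omega$ with $\nabla u\in L^2_\omega$. The state $M=(m,\partial_tm)$ of \eqref{Hyper} lies in
\[
E=H^1_\omega\times L^2_\omega,\qquad\|(u,v)\|_E^2=\|u\|^2+\|\nabla u\|^2+\|v\|^2.
\]
We write $e^{t\cX}$ for the free evolution, which corresponds to $\theta=0$ and $\sigma=0$ and is given by \eqref{free} below. A \emph{mild solution} of \eqref{Hyper} is a function $M\in C([0,T];E)$ such that
\begin{equation}\label{Duhamel}
M(t)=e^{t\cX}(m_0,\tilde m_0)+\int_0^te^{(t-s)\cX}\big(0,\ \sigma(m(s))-\theta(\cdot,s)m(s)\big)\,ds,\qquad 0\le t\le T.
\end{equation}

\begin{assumption}\label{asp:data}
The initial state $(m_0,\tilde m_0)\in E$ satisfies $|m_0|+|\tilde m_0|>0$ a.e.\ in $\R^d$.
\end{assumption}

\begin{thm}\label{thm:main}
Let $\sigma:\R\to\R$ be Lipschitz with $\sigma(0)=0$, and let Assumption~\ref{asp:data} hold. Given $(m_T,\tilde m_T)\in E$ and $\varepsilon,T>0$, there is a control $\theta\in L^\infty(\R^d\times[0,T])$ for which the mild solution of \eqref{Hyper} satisfies
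\[
\big\|(m(T),\partial_tm(T))-(m_T,\tilde m_T)\big\|_E<\varepsilon.
\]
\end{thm}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~4.3]{BTW}. There, either $m_0$ is a nonzero finite linear combination of Hermite polynomials, or $m_0=0$ and $\tilde m_0$ is such a combination. A nonzero polynomial vanishes only on a null set, so Assumption~\ref{asp:data} holds in both cases. The further hypothesis in~\cite{BTW} that $\tilde m_0\in L^p_{\mathrm{loc}}$ for some $p>2$ is not needed.
\end{remark}

After recalling the free evolution, we prove the theorem through Propositions~\ref{prop:moves}, \ref{prop:velocity} and~\ref{prop:displacement}, all of which concern the linear case $\sigma=0$.

\subsection{The free evolution and well-posedness}

The operator $-\Delta+2x\cdot\nabla$ is the nonnegative self-adjoint operator on $L^2_\omega$ associated with the form $\|\nabla u\|^2$ on $H^1_\omega$. Its square root $\Lambda$ has domain $H^1_\omega$, and $\|\Lambda u\|=\|\nabla u\|$. Put $S(t)=\sin(t\Lambda)/\Lambda$, where $\sin(t\lambda)/\lambda$ means $t$ at $\lambda=0$. The free evolution is the strongly continuous group on $E$ given by
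\begin{equation}\label{free}
e^{t\cX}(u,v)=\big(\cos(t\Lambda)u+S(t)v,\ -\Lambda\sin(t\Lambda)u+\cos(t\Lambda)v\big).
\end{equation}
Since $\Lambda1=0$, we have $S(t)1=t$. For $t>0$ and $\lambda\ge0$, both $|\cos(t\lambda)-1|$ and $|\sin(t\lambda)|$ are at most $t\lambda$. Hence, for $(u,v)\in E$,
\begin{equation}\label{smallbounds}
\|\cos(t\Lambda)u-u\|\le t\|\nabla u\|,\qquad\|S(t)v\|\le t\|v\|.
\end{equation}
Dominated convergence in the spectral representation of $\Lambda$ also gives, as $t\to0^+$,
\begin{equation}\label{quotients}
\frac{\cos(t\Lambda)u+S(t)v-u}{t}\to v\quad\text{in }L^2_\omega,\qquad\frac{S(t)u}{t}\to u\quad\text{in }H^1_\omega.
\end{equation}

For bounded $\theta$, the map $m\mapsto\sigma(m)-\theta(\cdot,s)m$ is Lipschitz on $L^2_\omega$, uniformly in $s$. The right-hand side of \eqref{Duhamel} thus defines a map of $C([0,T];E)$ whose $n$-th iterate has Lipschitz constant at most $K^n/n!$ for some $K$. So there is exactly one mild solution. By the group law, solutions on consecutive time intervals concatenate to a solution.

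\subsection{Two elementary moves}

\begin{definition}\label{def:R}
Fix $(m_0,\tilde m_0)\in E$ and take $\sigma=0$. A triple $(t,u,v)\in[0,\infty)\times E$ is \emph{attained} if some bounded control on $\R^d\times[0,t]$ gives $M(t)=(u,v)$. We denote by $\cR$ the closure in $[0,\infty)\times E$ of the set of attained triples.
\end{definition}

In particular, $(0,m_0,\tilde m_0)\in\cR$. We call the two moves below a \emph{free evolution} of length $s$ and an \emph{impulse} $\zeta$.

\begin{prop}\label{prop:moves}
Let $(t,u,v)\in\cR$. Then:
\begin{itemize}
\item[(a)] $(t+s,e^{s\cX}(u,v))\in\cR$ for every $s\ge0$;
\item[(b)] $(t,u,v+\zeta u)\in\cR$ for every $\zeta\in L^\infty(\R^d)$.
\end{itemize}
\end{prop}

\begin{proof}
Both moves are continuous in $(t,u,v)$ and $\cR$ is closed, so we may assume that $(t,u,v)$ is attained. For (a), extend the control by $0$.

For (b), extend the control by $-\zeta/\tau$ for a duration $\tau>0$. Counting time from $t$, we have
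\begin{equation}\label{pulse}
M(r)=e^{r\cX}(u,v)+\frac1\tau\int_0^re^{(r-s)\cX}(0,\zeta m(s))\,ds,\qquad0\le r\le\tau.
\end{equation}
Let $\eta_\tau=\max_{0\le r\le\tau}\|m(r)-u\|$. The first component of the integrand is $S(r-s)(\zeta m(s))$, so \eqref{smallbounds} gives
\[
\eta_\tau\le\tau\|\nabla u\|+\tau\|v\|+\tau\|\zeta\|_{L^\infty}(\|u\|+\eta_\tau).
\]
Thus $\eta_\tau\to0$ as $\tau\to0$. For $r=\tau$, the integrand in \eqref{pulse} therefore tends to $(0,\zeta u)$ in $E$, uniformly in $s\in[0,\tau]$. Hence the attained triples $(t+\tau,M(\tau))$ converge to $(t,u,v+\zeta u)$.
\end{proof}

\subsection{Resetting the velocity}

\begin{prop}\label{prop:velocity}
If $(t,u,v)\in\cR$ and $|u|+|v|>0$ a.e., then $(t,u,w)\in\cR$ for every $w\in L^2_\omega$.
\end{prop}

\begin{proof}
Let $Z=\{u=0\}$ and $h=u+\chi_Zv$, so that $h\ne0$ a.e. For $s>0$, put $(u_s,v_s)=e^{s\cX}(u,v)$ and $\rho_s=\chi_{Z^c}+s^{-1}\chi_Z$. By the first limit in \eqref{quotients},
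\[
\rho_su_s=\chi_{Z^c}u_s+\chi_Z\frac{u_s-u}{s}\to h\quad\text{in }L^2_\omega\quad\text{as }s\to0.
\]
Let $\zeta\in L^\infty(\R^d)$. A free evolution of length $s$ followed by the impulse $\zeta\rho_s$ shows that $(t+s,u_s,v_s+\zeta\rho_su_s)\in\cR$. Letting $s\to0$, we obtain $(t,u,v+\zeta h)\in\cR$. Apply this with
\[
\zeta_n=\frac{w-v}{h}\,\chi_{\{|w-v|\le n|h|\}}.
\]
By dominated convergence, $v+\zeta_nh\to w$ in $L^2_\omega$, so $(t,u,w)\in\cR$.
\end{proof}

\subsection{Moving the displacement}

\begin{prop}\label{prop:displacement}
Under Assumption~\ref{asp:data}, $(0,q,w)\in\cR$ for every $(q,w)\in E$.
\end{prop}

\begin{proof}
For $s>0$, set
\[
q_s=\cos(s\Lambda)m_0+\frac{S(s)(q-m_0)}{s}.
\]
By strong continuity and the second limit in \eqref{quotients}, $q_s\to q$ in $H^1_\omega$ as $s\to0$. The level sets of $q_s$ are disjoint, so at most countably many of them have positive measure. We can therefore choose a constant $c_s\in(0,s)$ with $q_s+c_s\ne0$ a.e.

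Starting from $(0,m_0,\tilde m_0)$, use Proposition~\ref{prop:velocity} to reset the velocity to $(q-m_0+c_s)/s$. After a free evolution of length $s$, the displacement is $q_s+c_s$, because $S(s)1=s$. This function is nonzero a.e., so Proposition~\ref{prop:velocity} applies again and gives
\[
(s,\,q_s+c_s,\,w)\in\cR.
\]
Letting $s\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{Subsec:Proof}

\begin{proof}
First let $\sigma=0$, and apply Proposition~\ref{prop:displacement} to $(q,w)=e^{-T\cX}(m_T,\tilde m_T)$. We obtain times $t_n\to0$ and bounded controls on $[0,t_n]$ whose solutions satisfy $M_n(t_n)\to(q,w)$. Extend these controls by $0$ up to time $T$. Then
\[
M_n(T)=e^{(T-t_n)\cX}M_n(t_n)\to e^{T\cX}(q,w)=(m_T,\tilde m_T)\quad\text{in }E.
\]
For large $n$, this gives a control $\theta^*$ and a solution $m^*$ with error less than $\varepsilon$.

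For general $\sigma$, set $\theta=\theta^*+\sigma(m^*)/m^*$, where the quotient is taken to be $0$ on $\{m^*=0\}$. The quotient is bounded by $\operatorname{Lip}(\sigma)$, so $\theta\in L^\infty(\R^d\times[0,T])$. Since $\sigma(m^*)-\theta m^*=-\theta^*m^*$, the same function $m^*$ satisfies \eqref{Duhamel} with nonlinearity $\sigma$ and control $\theta$. It is therefore the mild solution of \eqref{Hyper}, and the theorem follows.
\end{proof}

\subsection{Using finitely many controls}\label{Subsec:Finite}

For the linear equation, \cite[Proposition~4.5]{BTW} uses only controls of the form
\begin{equation}\label{finite}
\theta(x,t)=\mathfrak p_0(t)+\sum_{j=1}^d\big(\mathfrak p_{2j-1}(t)\cos\phi(x_j)+\mathfrak p_{2j}(t)\sin\phi(x_j)\big),
\end{equation}
where the $\mathfrak p_j$ are piecewise constant and $\phi(y)=2\sqrt\pi\int_0^ye^{-r^2}dr$. The map $\Phi(x)=(\phi(x_1),\dots,\phi(x_d))$ is a diffeomorphism of $\R^d$ onto $(-\pi,\pi)^d$ with bounded derivative.

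\begin{prop}\label{prop:finite}
If $\sigma=0$, the control in Theorem~\ref{thm:main} can be taken of the form \eqref{finite}.
\end{prop}

The proof is a saturation argument in the sense of Agrachev and Sarychev~\cite{AS}. The limit in Step~1 was adapted to waves by Pozzoli~\cite{Poz} from Duca and Nersesyan~\cite{DN}, and we read it off from \eqref{smallbounds} and \eqref{quotients}. Step~2 is a complex form of the trigonometric identities in~\cite{Poz}.

\begin{proof}
Allow only the controls \eqref{finite} in Definition~\ref{def:R}. Proposition~\ref{prop:moves}(a) remains true. Let $\cK$ be the set of $\zeta\in L^\infty(\R^d)$ such that the impulse $\zeta$ maps $\cR$ into itself. It suffices to show that $\cK=L^\infty(\R^d)$, since Propositions~\ref{prop:velocity} and~\ref{prop:displacement} and the linear case in Subsection~\ref{Subsec:Proof} then apply unchanged.

The set $\cK$ is closed under sums and, by dominated convergence, under bounded a.e.\ limits. By the proof of Proposition~\ref{prop:moves}(b), it contains the span of the functions $1$, $\cos\phi(x_j)$ and $\sin\phi(x_j)$.

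\textbf{Step 1. If $\varphi\in W^{1,\infty}(\R^d)$ and $\R\varphi\subset\cK$, then $-\varphi^2\in\cK$.}

Let $(t,u,v)\in\cR$, and put $p=\varphi u\in H^1_\omega$ and $(u_s,v_s)=e^{s\cX}(u,v)$. Apply the impulse $\varphi/\sqrt s$, a free evolution of length $s$, and the impulse $-\varphi/\sqrt s$. By \eqref{free}, the resulting element of $\cR$ is
\[
\Big(t+s,\quad u_s+\sqrt s\,\frac{S(s)p}{s},\quad v_s+\frac{\cos(s\Lambda)p-p}{\sqrt s}-\varphi\,\frac{u_s-u}{\sqrt s}-\varphi\,\frac{S(s)p}{s}\Big).
\]
By \eqref{smallbounds} and \eqref{quotients}, it tends to $(t,u,v-\varphi^2u)$ as $s\to0$.

\textbf{Step 2. Every bounded function belongs to $\cK$.}

Write $f_k=e^{ik\cdot\Phi}$, and let $G$ be the set of $k\in\mathbb Z^d$ such that $\operatorname{Re}(zf_k)\in\cK$ for all $z\in\mathbb C$. It contains the standard basis vectors. For $k,l\in G$ and $z\in\mathbb C$, Step~1 gives
\[
2\operatorname{Re}(zf_{k-l})=1+|z|^2-\big(\operatorname{Re}(zf_k-f_l)\big)^2-\big(\operatorname{Im}(zf_k-f_l)\big)^2\in\cK.
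\]
So $G$ is a subgroup, and $G=\mathbb Z^d$. Thus $P\circ\Phi\in\cK$ for every real trigonometric polynomial $P$. Given $\zeta\in L^\infty(\R^d)$, the Fej\'er means $P_n$ of $\zeta\circ\Phi^{-1}$ are uniformly bounded and converge to it in $L^2((-\pi,\pi)^d)$. Along a subsequence, $P_n\circ\Phi\to\zeta$ a.e., and hence $\zeta\in\cK$.
\end{proof}

\begin{remark}
The same proofs apply on the torus $\mathbb T^d$, with $\omega=1$, $\Lambda=\sqrt{-\Delta}$ and $\Phi(x)=x$. A constant mass term can be absorbed into $\mathfrak p_0$. Hence, when the fixed potential $V$ of~\cite{BPP} is zero, the first statement of \cite[Theorem~5]{BPP} extends from initial states in $H^1\times H^1$ to initial states in $H^1\times L^2$.
\end{remark}

\section{Conclusion}

We have proved the \emph{approximate controllability} of the hyperbolic Neural PDE \eqref{Hyper} in any positive time, from every finite-energy state that vanishes only on a null set. The proof combines the impulse limit with the two difference quotients in \eqref{quotients}. The first resets the velocity and the second moves the displacement. Saturation enters only if the potential is restricted to finitely many spatial profiles.

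For the parabolic model, the existence of optimal coefficients follows from the continuity of the final state under a.e.\ convergence of the coefficients.

Like the result of~\cite{BTW}, Theorem~\ref{thm:main} is qualitative and concerns a single sample. We have not estimated the size of the control in terms of $\varepsilon$, nor considered steering several samples with one control.

\end{document}
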